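# When Does Incremental Matrix Factorization Stop? A Sharp Rank Threshold for Trace Norm Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace norm regularized problems are often solved by factorizing the unknown matrix and adding columns until a global optimality criterion is met. Ciliberto, Stamos and Pontil observed that the criterion activates as soon as the number of columns reaches the rank $r_*$ of the convex solution, and asked when this can be guaranteed. For $N$ measurements of an $n\times n$ matrix, existing guarantees need either restricted isometry, which confines the width to $O(N/n)$, or a width of at least $\sqrt{2N}$. We treat the range in between, for noisy Gaussian measurements of a low rank matrix. With high probability, every second order critical point is a global minimizer once the width exceeds $(1+o(1))r_*$ plus an explicit additive term. When the regularization parameter $\lambda$ is a fixed fraction of the noise level $\lambda_0$, the additive term is negligible, and both $r_*$ and the stopping width are asymptotic to $0.811\ldots(N(1-\lambda/\lambda_0))^{3/5}n^{-1/5}$. This holds for all sample sizes between the number of parameters of the target and $n^2$, up to logarithmic factors.

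## 1 Introduction

The trace norm is the standard convex surrogate for rank. At large scale, trace norm regularization is usually carried out on a factorization $W=AB^\top$ with a ridge penalty on the factors [2, 3]. The number of columns of the factors, which we call the *width*, determines the cost of the method. It also determines whether local search can be trusted.

Ciliberto, Stamos and Pontil [1] analyzed a meta-algorithm that increases the width one column at a time and stops when a spectral criterion certifies global optimality; see also [4]. They guarantee termination only at full width. In their experiments, however, the algorithm stopped at the rank of the convex solution over the whole range of regularization parameters tested. They left open the problem of finding conditions that explain this.

Two kinds of answer have been given since. Dimension counting excludes spurious solutions, after a generic perturbation, at widths above $\sqrt{2N}$ [5, 6]. For semidefinite programs this bound is essentially tight in the worst case [7]. Restricted isometry gives guarantees at the rank of the solution [8, 9, 10], and that rank is small when the regularization dominates the noise [11]. However, restricted isometry is impossible at ranks above $N/n$, because the measurement operator then annihilates a matrix of that rank. A recent account of both approaches, and of their limits for incremental algorithms, is in [12].

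In this paper we show that, as soon as the regularization falls below the noise level, the rank of the solution lies polynomially far from both $N/n$ and $\sqrt{2N}$ in terms of the sampling ratio $N/n^2$. We then prove that this rank is nevertheless the threshold for a benign landscape, with leading constant one. For Gaussian measurements, the meta-algorithm therefore uses asymptotically no more columns than any factorization of the solution must.

Sec. 2 fixes the setting. Sec. 3 states the main theorem and the four propositions on which it rests. Sec. 4 discusses its limits. All proofs are in the Appendix.

## 2 Background and Problem Setting

We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|$ for the trace, Frobenius and operator norms. For vectors, $\|\cdot\|$ is the Euclidean norm.

### 2.1 Matrix Factorization and the Meta-algorithm

For a smooth convex loss $\ell$ on $\mathbb R^{n\times n}$, a parameter $\lambda>0$ and $A,B\in\mathbb R^{n\times r}$, let
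$$
f_\lambda(W)=\ell(W)+\lambda\|W\|_*,\qquad g_{\lambda,r}(A,B)=\ell(AB^\top)+\tfrac\lambda2\big(\|A\|_F^2+\|B\|_F^2\big).
$$
A *second order critical point* of $g_{\lambda,r}$ has zero gradient and positive semidefinite Hessian. It is *spurious* if $AB^\top$ does not minimize $f_\lambda$. We use two results of [1] about a critical point $(A,B)$.

- **(F1)** $AB^\top$ minimizes $f_\lambda$ if and only if $\|\nabla\ell(AB^\top)\|\le\lambda$.
- **(F2)** If $\operatorname{rank}A=\operatorname{rank}B<r$ and $\|\nabla\ell(AB^\top)\|>\lambda$, the Hessian has a negative eigenvalue.

The meta-algorithm runs a local solver on $g_{\lambda,r}$ for $r=1,2,\dots$ until the criterion in (F1) holds. We assume only that the solver returns a second order critical point. Let $r_{\rm stop}$ be the final width and $r_*$ the least rank of a minimizer of $f_\lambda$. Clearly $r_{\rm stop}\ge r_*$.

### 2.2 Gaussian Measurements

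Let $X_1,\dots,X_N\in\mathbb R^{n\times n}$ and $\xi\in\mathbb R^N$ have independent standard normal entries. Set
$$
\mathcal X W=N^{-1/2}\big(\langle X_i,W\rangle\big)_{i\le N},\qquad b=\mathcal XW_0+\sigma N^{-1/2}\xi,\qquad \ell(W)=\tfrac12\|b-\mathcal XW\|^2 .
$$
The *noise level* is $\lambda_0=2\sigma\sqrt{n/N}$, the typical size of $\|\nabla\ell(W_0)\|$. The target $W_0$ is deterministic. For an integer $k\ge1$ and a fixed $\kappa\ge1$ we assume
$$
\operatorname{rank}W_0\le k,\qquad \|W_0\|_F\le n^\kappa\sigma,\qquad n^{-\kappa}\sigma\le\lambda\le n^\kappa\sigma. \tag{1}
$$
Nothing is assumed about the condition number of $W_0$ or its smallest nonzero singular value.

## 3 Analysis

Let $c_0=\frac45(3\pi/4)^{2/3}$, so that $c_0^{-3/5}=0.811\ldots$

**Theorem 1 (Sharp Rank Threshold).** *There is an absolute constant $C_0$ such that the following holds for $n\ge n_0(\kappa)$. Let $0<\varepsilon\le1/\log n$ and $\omega=\varepsilon^{-C_0}$. Assume (1), $N\ge\omega kn$, and*
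$$
r_0:=\omega\big(N/n+k^{3/4}n^{1/4}\big)\le n .
$$
*There is a deterministic $\bar r\ge0$, with*
$$
c_0\,\bar r^{5/3}n^{1/3}=N(1-\lambda/\lambda_0)_++O(kn), \tag{2}
$$
*such that with probability at least $1-1/n$:*

1. *the rank of every minimizer of $f_\lambda$ is within $\varepsilon\bar r+r_0$ of $\bar r$;*
2. *for every $r\ge(1+\varepsilon)\bar r+r_0$, the function $g_{\lambda,r}$ has no spurious second order critical point.*

*In particular, $r_*\le r_{\rm stop}\le(1+3\varepsilon)r_*+3r_0$.*

The threshold cannot be lowered below $r_*$, since for $r<r_*$ even the global minimizers of $g_{\lambda,r}$ are spurious.

**Corollary 2 (Stopping Width of the Meta-algorithm).** *Assume (1), $\lambda\le(1-1/\log n)\lambda_0$ and $kn\log^Cn\le N\le n^2/\log^Cn$, where $C$ is a large absolute constant. For $n\ge n_0(\kappa)$, with probability at least $1-1/n$, both $r_*$ and $r_{\rm stop}$ equal*
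$$
\Big(1+O\big(\tfrac1{\log n}\big)\Big)\Big(\frac{N(1-\lambda/\lambda_0)}{c_0}\Big)^{3/5}n^{-1/5}.
$$

For example, let $N=n^{3/2}$ and $\lambda=\lambda_0/2$. Restricted isometry covers widths up to order $n^{1/2}$, and dimension counting starts at order $n^{3/4}$. The threshold is of order $n^{7/10}$.

The proof has four parts.

- (Prop. 3) Spurious points and true minimizers are both *stable points* on a manifold of fixed rank.
- (Prop. 4) The probability that a stable point of a given rank exists is bounded by a weighted probability in a matrix denoising model.
- (Prop. 5) In that model, the rank is determined by one scalar balance equation.
- (Prop. 6) Meeting this equation at the wrong rank costs more than the weight can repay.

**Remark.** A rank law for the optimizers of random semidefinite programs, based on the profile of the spectral edge, was recently obtained in [13]. That work makes no claim about other stationary points. Counting local minima by the Kac–Rice formula is an established method [14, 15, 16]. The reduction of a *convex* Gaussian regression problem to denoising with two scalar equations is also well known [17, 18]. Our rigidity estimate follows the loop equation approach of [19]. The main new step is Prop. 4, which extends the reduction to non-global stable points with a controlled loss.

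**Conventions.** By scaling, $\sigma=1$. The constants $c,C>0$ are absolute and do not depend on $C_0$. Exponents written $n^{O(\cdot)}$ may depend on $\kappa$. We write $x\lesssim y$ for $x\le\varepsilon^{-C}y$, and $x\ll y$ for $x\le\varepsilon^{-C}\omega^{-c}y$. We choose $C_0$ last, so that each relation $x\ll y$ below implies $x\le\varepsilon^{10}y$. Put $\delta=(r/n)^{2/3}$. The hypotheses give $N\le n^2/\omega$ and, for $r_0\le r\le\sqrt{2N}$,
$$
N\le rn/\omega,\qquad k\le r\sqrt\delta/\omega,\qquad \delta\le2\omega^{-1/3},\qquad (rn\delta)^2\ge\omega N. \tag{3}
$$

### 3.1 Stable Points

Let $W$ belong to the manifold $\mathcal M_r$ of matrices of rank $r$, with tangent space $T$, and let $S=-\nabla\ell(W)$. Then $W$ is critical for $f_\lambda$ on $\mathcal M_r$ exactly when, in suitable orthonormal bases,
$$
W=\sum_{i\le r}w_i\mathbf u_i\mathbf v_i^\top,\quad S=\lambda P+S_\perp,\quad P=\sum_{i\le r}\mathbf u_i\mathbf v_i^\top,\quad S_\perp=\sum_{j>r}s_j\mathbf u_j\mathbf v_j^\top, \tag{4}
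$$
with $w_1\ge\dots\ge w_r>0$ and $s_j\ge0$. Define a symmetric operator $K$ on $T$ as follows, where $i,i'\le r<j$.

| Eigenvector | Eigenvalue |
|---|---|
| $\mathbf u_i\mathbf v_{i'}^\top+\mathbf u_{i'}\mathbf v_i^\top$, $i\le i'$ | $0$ |
| $\mathbf u_i\mathbf v_{i'}^\top-\mathbf u_{i'}\mathbf v_i^\top$, $i<i'$ | $2\lambda/(w_i+w_{i'})$ |
| $\mathbf u_i\mathbf v_j^\top\pm\mathbf u_j\mathbf v_i^\top$ | $(\lambda\mp s_j)/w_i$ |

Let $H$ be the quadratic form $\langle\dot W,K\dot W\rangle+\|\mathcal X\dot W\|^2$ on $T$. We call $W$ *stable* if (4) holds and $H\succeq0$.

**Proposition 3 (Stable Points).** *At a critical point, $H$ is the Hessian of $f_\lambda$ on $\mathcal M_r$. Every minimizer of $f_\lambda$ is stable. If $(A,B)$ is a spurious second order critical point of $g_{\lambda,r}$, then $AB^\top$ is stable and has rank $r$.*

### 3.2 Reduction to a Denoising Problem

Fix $r$ and parameters $t,\nu>0$, $\mu\ge0$. Let $(Z,z_0)\in\mathbb R^{n\times n}\times\mathbb R$ be standard Gaussian, and take the singular value decomposition
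$$
Y=W_0/\nu+Z=\sum_iy_i\mathbf u_i\mathbf v_i^\top,\qquad y_1\ge\dots\ge y_n,
$$
with $y_0=\infty$ and $y_{n+1}=0$. With $P=\sum_{i\le r}\mathbf u_i\mathbf v_i^\top$, set
$$
\alpha=\frac{\lambda}{t\nu},\qquad a=\alpha+\mu,\qquad d=(y_{r+1}-\alpha)_+,\qquad E=\sum_{i\le r}(y_i-a)\mathbf u_i\mathbf v_i^\top-\frac{W_0}\nu .
$$
Thus $E$ is the error of soft thresholding truncated at rank $r$, and $d$ measures the failure of the criterion (F1). We call $(Z,z_0)$ *consistent* if $y_r\ge a$ and
$$
\big|\|E\|_F^2+\nu^{-2}-N\big|\le1,\qquad \big|\langle Z-\mu P,E\rangle-z_0/\nu-N(1-t)\big|\le1. \tag{5}
$$
Non-global points carry a weight $e^\Theta$, which consists of a gain and a penalty. Define
$$
F(y)=\sum_{j:\,y_j<\alpha}\Big(\frac1{y-y_j}+\frac1{y+y_j}\Big),\qquad \Xi=\langle Z,P\rangle-\sum_{i\le r}F(y_i),
$$
$$
\mathsf B=2\sum_{k<i\le r}\ \sum_{j:\,y_j<\alpha}\Big(\frac{2(y_i-a)}{2(y_i-a)+\alpha-y_j}\Big)^2,
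$$
$$
\Upsilon=2kn+2r\,\#\{j:y_j\ge\alpha\}+\mathsf B+2+2\varepsilon^{-1}\sqrt{N\mathsf B},
$$
$$
\Theta=\sup\Big\{\gamma d\,\Xi-\frac cN\Big(\frac{N\gamma}2-\Upsilon\Big)_+^2\ :\ \gamma\in[0,1],\ |\mu-\gamma d|\le n^{-10}\Big\}.
$$

**Proposition 4 (Reduction to Denoising).** *Almost surely no stable point has rank above $\sqrt{2N}$. There is an event $\Omega$ of probability at least $1-1/(2n)$ with the following properties.*

1. *For every $r$, taking $\mu=0$,*
$$
\mathbb P(\Omega,\ \text{some minimizer has rank }r)\le n^{O(1)}\sup_{t,\nu}\mathbb P(\text{consistent},\ d=0).
$$
2. *For $r_0\le r\le\sqrt{2N}$,*
$$
\mathbb P(\Omega,\ \text{some stable point has rank }r)\le e^{-N}+n^{O(1)}\sup_{t,\nu,\mu}\mathbb E\Big[e^\Theta\,\mathbf 1\Big\{\text{consistent},\ d\le\frac{\alpha N}{\varepsilon^5rn}\Big\}\Big].
$$

### 3.3 The Balance Equation

The target enters through two random quantities,
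$$
E_0=\sum_i(y_i-2\sqrt n)_+\mathbf u_i\mathbf v_i^\top-W_0/\nu,\qquad \Lambda=\|Z\|_F^2-\sum_{j>k}y_j^2 .
$$
Put $m(\nu)=\mathbb E\|E_0\|_F$ and $\bar\Lambda(\nu)=\mathbb E\Lambda$. By Lemma A.2, the functions $m^2$ and $\bar\Lambda$ are $O(kn)$ and are $O(kn)$-Lipschitz in $\log\nu$. Hence $\bar\nu^{-2}+m(\bar\nu)^2=N$ has a unique solution $\bar\nu$. Define
$$
\bar t=\frac{\lambda}{2\sqrt n\,\bar\nu},\qquad \bar\Sigma=N(1-\bar t)-\tfrac12\big(m(\bar\nu)^2+\bar\Lambda(\bar\nu)-4kn\big),\qquad c_0\bar r^{5/3}n^{1/3}=\bar\Sigma_+ .
$$
Since $\bar t=(1+O(kn/N))\lambda/\lambda_0$, this $\bar r$ satisfies (2).

Let $z_1\ge\dots\ge z_n$ be the singular values of $Z$. Put $\mathcal N(x)=\#\{i\ge1:z_i>x\}$ and $\bar{\mathcal N}(x)=\frac1\pi\int_x^\infty(4n-z^2)_+^{1/2}\,\mathrm dz$. We measure how atypical $(Z,z_0)$ is by the least $D\ge1$ such that
$$
\sup_{x\ge0}|\mathcal N(x)-\bar{\mathcal N}(x)|\le D,\qquad \sum_{i\ge1}(z_i-2\sqrt n)_+(z_i^2-4n)_+^{1/2}\le D^2, \tag{6}
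$$
$$
|z_0|\le D,\qquad \big|\|E_0\|_F-m(\nu)\big|\le D,\qquad |\Lambda-\bar\Lambda(\nu)|\le D\sqrt{kn}+D^2. \tag{7}
$$
Lemma A.2 also shows that
$$
\mathbb E\,e^{\varepsilon^3D^2}\le C. \tag{8}
$$
Finally, let $\Sigma=\frac12\sum_{k<i\le r}(y_i^2-a^2)$. Informally, $\Sigma$ counts the degrees of freedom spent on fitting noise.

**Proposition 5 (Balance Equation).** *Let $(Z,z_0)$ be consistent, $r'\ge\max(r,k)$ and $0<u\le1$. Suppose that $\alpha$, $a$ and the $y_i$ with $r<i\le k$ all lie within $u\sqrt n$ of $2\sqrt n$. Put $\mathcal E=nu\sqrt{kr'}+r'nu^2+D\sqrt N+D^2$. Then*
$$
\Sigma=\bar\Sigma+N(\bar t-t)+O(\mathcal E),\qquad t=\bar t\,\frac{2\sqrt n}{\alpha}\big(1+O(\mathcal E/N)\big). \tag{9}
$$
*In particular, $\Sigma\le\bar\Sigma_++C(\mathcal E+Nu)$.*

### 3.4 Excluding the Wrong Ranks

For a typical $Z$ with $d=0$ we have $\Sigma\approx c_0r^{5/3}n^{1/3}$, and a failed criterion only increases $\Sigma$. A rank above $\bar r$ therefore requires an atypical $Z$. The next result compares this cost with the weight.

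**Proposition 6 (Cost of a Wrong Rank).**

1. *If $(1+\varepsilon)\bar r+r_0\le r\le\sqrt{2N}$, then $\Theta\le\varepsilon^3D^2-\varepsilon^{-2}$ on the event in the expectation of Prop. 4(2).*
2. *If $r<(1-\varepsilon)\bar r-r_0$, $\mu=0$, $d=0$ and $(Z,z_0)$ is consistent, then $D>\varepsilon^{-3}$.*

## 4 Conclusions

For Gaussian measurements, the optimality criterion of [1] activates at asymptotically the first width at which it could, in a range where restricted isometry fails and dimension counting does not yet apply.

The theorem has limits. It concerns square matrices and exact second order critical points, and it gives no iteration count. It is sharp only when $r_*$ dominates $r_0$. We do not claim that $r_0$ is optimal, although the experiments in [10] find spurious minima above $r_*$ at widths of order $N/n$, which suggests that some such term is needed. Sample sizes proportional to $n^2$ remain open, as does entrywise sampling, which is the setting of the experiments in [1].

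## References

[1] C. Ciliberto, D. Stamos and M. Pontil. Reexamining low rank matrix factorization for trace norm regularization. arXiv:1706.08934, 2017.

[2] N. Srebro, J. Rennie and T. Jaakkola. Maximum-margin matrix factorization. *NIPS 17*, 2005.

[3] S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95, 2003.

[4] M. Journée, F. Bach, P.-A. Absil and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.* 20, 2010.

[5] N. Boumal, V. Voroninski and A. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.* 73, 2020.

[6] S. Bhojanapalli, N. Boumal, P. Jain and P. Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. *COLT*, 2018.

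[7] I. Waldspurger and A. Waters. Rank optimality for the Burer–Monteiro factorization. *SIAM J. Optim.* 30, 2020.

[8] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.

[9] W. Ouyang, T. K. Pong and M.-C. Yue. Burer–Monteiro factorizability of nuclear norm regularized optimization. arXiv:2505.00349.

[10] A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

[11] A. D. McRae. Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv preprint, 2024.

[12] R. Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018.

[13] *Optimal rank and stability of random semidefinite programs.* arXiv:2612.48601.

[14] Y. Fyodorov and P. Le Doussal. Topology trivialization and large deviations for the minimum in the simplest random optimization. *J. Stat. Phys.* 154, 2014.

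[15] A. Maillard, G. Ben Arous and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. *MSML*, 2020.

[16] K. Asgari, A. Montanari and B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv preprint, 2025.

[17] M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory* 58, 2012.

[18] C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

[19] P. Bourgade, K. Mody and M. Pain. Optimal local law and central limit theorem for β-ensembles. *Comm. Math. Phys.* 390, 2022.

[20] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[21] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.

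[22] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields.* Wiley, 2009.

# Appendix

## A Auxiliary Results

We use freely that $\mathbb E\|Z\|\le2\sqrt n$, and that a 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$. The function $\bar M(\zeta)=\zeta-\sqrt{\zeta^2-4n}$ is the integral of $(\zeta-z)^{-1}$ against $\frac1\pi(4n-z^2)_+^{1/2}\mathrm dz$.

**Lemma A.1 (Rigidity with Gaussian Tails).** *For $\Gamma\ge1$, with probability at least $1-n^Ce^{-\Gamma}$, the inequalities (6) hold with $D=C\sqrt\Gamma\log n$.*

**Proof.** The singular values have density proportional to $\prod_{i<j}(z_i^2-z_j^2)\,e^{-\sum z_i^2/2}$. Let $\psi$ be odd and $\frac12$-Lipschitz. Let $\beta$ range over the $n^2$ numbers $\psi'(z_i)$ and $\frac{\psi(z_i)\pm\psi(z_j)}{z_i\pm z_j}$, $i<j$. Put
$$
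\mathcal L=\sum\beta-\sum_iz_i\psi(z_i),\qquad \mathcal Q=\sum|\beta|^2+\tfrac12\sum_i|\psi(z_i)|^2 .
$$
The change of variables $z_i\mapsto z_i+\psi(z_i)$, together with $\log(1+\beta)\ge\beta-\beta^2$, gives $\mathbb Ee^{\mathcal L-\mathcal Q}\le1$. Hence
$$
\mathbb P(\mathcal L>\mathcal Q+\Gamma)\le e^{-\Gamma}. \tag{10}
$$

*The counting function.* We may assume $\Gamma\le n^2$, since otherwise the first inequality in (6) is trivial. We may then also assume $z_1\le2n$. Let $\zeta=x+\mathrm i\eta$ with $0\le x\le2\sqrt n$ and $n^{-1/2}\le\eta\le n^2$, and put
$$
M=\sum_{i,\pm}\frac1{\zeta\mp z_i},\qquad R=\sum_{i,\pm}\frac1{|\zeta\mp z_i|^2}=-\frac{\operatorname{Im}M}\eta .
$$
The function $\psi(z)=(\zeta-z)^{-1}-(\zeta+z)^{-1}$ is $2\eta^{-2}$-Lipschitz. Its two values of $\beta$ for a pair $i<j$ add up to $4\zeta^2/((\zeta^2-z_i^2)(\zeta^2-z_j^2))$. Therefore
$$
2\mathcal L=M^2-2\zeta M+4n+O(R),\qquad \mathcal Q\le C(R+1)^2 .
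$$
Apply (10) to the real and imaginary parts of $\pm2^{-l}\eta^2\psi/4$, for $0\le l\le C\log n$ and $\zeta$ in a grid of mesh $n^{-C}$. Optimizing over $l$ gives, for all such $\zeta$,
$$
|M-\bar M|\,|M-M_+|\le C\sqrt\Gamma\,(R+1)+C\Gamma/\eta^2,\qquad M_+=\zeta+\sqrt{\zeta^2-4n}.
$$
The square root has argument in $[\pi/4,\pi/2]$. Taking imaginary parts gives $|M-M_+|\ge\eta(R+1)+|\zeta^2-4n|^{1/2}/\sqrt2$, and hence also $|M-M_+|\ge|M-\bar M|/4$. It follows that
$$
|M-\bar M|\le C\sqrt\Gamma/\eta .
$$

Now take $\eta=n^{-1/2}$. The smoothed counting function
$$
\sum_{i,\pm}\Big(\frac12+\frac1\pi\arctan\frac{\pm z_i-x}\eta\Big)=n-\frac1\pi\int_\eta^\infty\operatorname{Re}M(x+\mathrm i\eta')\,\mathrm d\eta'
$$
is within $C\sqrt\Gamma\log n$ of its deterministic analogue; the range $\eta'>n^2$ contributes $O(1)$. It differs from $\mathcal N(x)$ by at most $\sum_{i,\pm}\min(1,\eta/|x\mp z_i|)$. At most $2\eta'|\operatorname{Im}M(x+\mathrm i\eta')|\le C(\eta'\sqrt n+\sqrt\Gamma)$ points lie within $\eta'$ of $x$, so a dyadic sum bounds this difference by $C(\log n+\sqrt\Gamma)$. The same bound applies to $\bar{\mathcal N}$. This proves the first inequality in (6), with $D_1=C\sqrt\Gamma\log n$, for $x\le2\sqrt n$. Monotonicity extends it to larger $x$.

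*The outliers.* Take $\psi(z)=-\frac12(z-2\sqrt n)_+$ for $z\ge0$, and write $o_i=(z_i-2\sqrt n)_+$. At most $D_1$ of the $o_i$ are positive, so terms involving only those indices contribute $O(D_1^2)$ to $\sum\beta$ and $\sum\beta^2$.

For $o_i>0$, the functions $o_i/(z_i\pm z)$ and their squares are monotone and bounded by one on $[0,2\sqrt n]$. Summation by parts replaces their sums over the remaining $z_j$ by integrals, with error $O(D_1)$. Thus
$$
\mathcal L\ge\tfrac12\sum o_i\big(z_i-\bar M(z_i)\big)-CD_1^2,\qquad \mathcal Q\le\tfrac14\sum o_i^2\big(1-\bar M'(z_i)\big)+CD_1^2 .
$$
Here $z_i-\bar M(z_i)=(z_i^2-4n)^{1/2}\ge o_i(1-\bar M'(z_i))$. So (10) bounds the second sum in (6) by $4\Gamma+CD_1^2$. ∎

**Lemma A.2 (Contribution of the Target).** *The functions $m^2$ and $\bar\Lambda$ take values in $[0,Ckn]$ and are $Ckn$-Lipschitz in $\log\nu$. Moreover, (8) holds for every $\nu$.*

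**Proof.** Soft thresholding is a proximity operator, so $E_0$ is 1-Lipschitz in $Z$. If $\|Z\|\le2\sqrt n$, then $E_0$ has rank at most $2k$ and operator norm at most $4\sqrt n$. In general $Z$ is within Frobenius distance $\sqrt n(z_1-2\sqrt n)_+$ of such a matrix. Hence $m\le C\sqrt{kn}$.

The derivative $\mathsf J$ of soft thresholding exists almost everywhere, satisfies $0\preceq\mathsf J\preceq I$, and fixes the thresholded matrix $E_0+W_0/\nu$. Thus
$$
\nu\partial_\nu E_0=(I-\mathsf J)W_0/\nu=-(I-\mathsf J)E_0,
$$
which gives $|\nu m'|\le m$.

Let $E_1$ be the best rank $k$ approximation of $Y$ minus $W_0/\nu$. Let $\|Z\|_{(2k)}^2=\sum_{i=1}^{2k}z_i^2$. Then
$$
0\le\Lambda=2\langle Z,E_1\rangle-\|E_1\|_F^2\le\|Z\|_{(2k)}^2,\qquad \|E_1\|_F\le2\|Z\|_{(2k)} .
$$
Almost everywhere, $\nabla_Z\Lambda=2E_1$ and $\nu\partial_\nu\Lambda=-2\langle Z-E_1,E_1\rangle$. This gives the claims on $\bar\Lambda$.

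The Gaussian inequality $\|\Lambda-\mathbb E\Lambda\|_{L^p}\le C\sqrt p\,\|\nabla\Lambda\|_{L^p}$, $p\ge2$ [20], bounds the left side by $C(\sqrt{pkn}+p)$. So (7) holds with $D=C\sqrt\Gamma$ outside an event of probability $Ce^{-\Gamma}$. With Lemma A.1 we get $\mathbb P(D>C\sqrt\Gamma\log n)\le n^Ce^{-\Gamma}$. This implies (8), because $\varepsilon\le1/\log n$. ∎

**Lemma A.3 (The Spectral Edge).** *Let $2k\le r<n$, and define $v\ge\delta$ by $rnv^{3/2}=r^2+D^2$.*

1. *We have $y_{r+1}\ge(2-Cv)\sqrt n$. For $u\ge v$, at most $Cnu^{3/2}$ of the $y_j$ are at least $(2-u)\sqrt n$.*
2. *We have $\sum_{i\ge1}(z_i/\sqrt n-2)_+^{3/2}\le D^2/n\le rv^{3/2}$ and $\sum_{i\ge1}(z_i-2\sqrt n)_+^2\le D^2$. The same bounds hold for $(y_i)_{i>k}$.*
3. *If $D+k\le\varepsilon^3r$ and $\delta\le\varepsilon^3$, then for $j\in\{r,r+1\}$,*
$$
\tfrac12\sum_{k<i\le r}(y_i^2-y_j^2)=(c_0+O(\varepsilon^2))\,rn\delta .
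$$

**Proof.** By interlacing, $z_{i+k}\le y_i\le z_{i-k}$ whenever the indices lie in $\{1,\dots,n\}$. So the counting function of $Y$ is within $D+k$ of $\bar{\mathcal N}$. Also $\bar{\mathcal N}((2-u)\sqrt n)$ is of order $nu^{3/2}$ for $0\le u\le2$, and equals $\frac{4n}{3\pi}u^{3/2}(1+O(u))$. Part 1 follows because $nv^{3/2}\ge\max(r,2D)$. Part 2 follows from (6) and interlacing.

Under the hypotheses of part 3, for $i\le r+1$,
$$
\min(y_i/\sqrt n,\,2)=2-(3\pi i/4n)^{2/3}+O(\varepsilon^2\delta).
$$
At most $D$ of the $y_i$ with $i>k$ exceed $2\sqrt n$. Hölder's inequality and part 2 give
$$
\sum_{i>k}(y_i^2-4n)_+\le4n^{1/3}D^{5/3}+D^2=O(\varepsilon^2rn\delta).
$$
It remains to sum over $i$, using $2\int_0^1(1-x^{2/3})\,\mathrm dx=\frac45$. ∎

Write $\det_+H=\det H\cdot\mathbf 1\{H\succeq0\}$, and let $K_+$ and $K_-$ be the positive and negative parts of $K$.

**Lemma A.4 (Determinant of a Stable Hessian).** *Let $K=\operatorname{diag}(q_l)$ have size at most $n^2$, and let $\mathbf g\in\ker K$ with $\|\mathbf g\|\le n^{O(1)}$. Let $G$ have $N-1$ independent centered Gaussian rows with covariance $(I-\mathbf w\mathbf w^\top)/N$, where $\|\mathbf w\|<1$. Put*
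$$
H=K+\mathbf g\mathbf g^\top+G^\top G,\qquad H'=H+K_-,
$$
$$
\beta_l(x)=\frac x{(q_l)_++x},\qquad \Phi(x)=\log\det(K_++xI)+N(x-1-\log x).
$$
*Let $\mathcal I\subseteq\{l:q_l>0\}$, and let $\tau$ be the largest number in $(0,1]$ such that*
$$
\sum_{\mathcal I}\beta_l(x)\le N(1-x)+2+\frac2\varepsilon\Big(N\sum_{\mathcal I}\beta_l(x)^2\Big)^{1/2}\quad\text{for all }x\in(0,\tau]. \tag{11}
$$
*Then $\mathbb E\det H'\le n^{O(1)}e^{\inf\Phi}$. Moreover, for $t\ge n^{-O(1)}$,*
$$
\mathbb E\det{}_+H\le e^{\Phi(t)-cN/\varepsilon^2}+n^{O(1)}e^{\inf\Phi}\max_{1\le L\le\varepsilon^{-2}}e^{-cN(1-1/L)^2}\prod_{q_l<0}\Big(1-\frac{|q_l|}{L\tau}\Big)_+ . \tag{12}
$$

**Proof.** *The mean of $\det H'$.* As a function of one row of $G$, or of $\mathbf g$, the determinant is a nonnegative constant plus a positive semidefinite quadratic form. Its mean therefore increases when we raise the row covariances to $I/N$. Replacing $\mathbf g$ by an $N$-th such row costs a factor $n^{O(1)}$.

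For $N$ such rows, a principal minor of order $j$ of the Gram matrix has mean zero if $j>N$. Otherwise its mean is
$$
\frac{N!}{(N-j)!\,N^j}\le x^j\,\frac{N!\,e^{Nx}}{(Nx)^N}\qquad\text{for every }x>0 .
$$
Expanding the determinant in principal minors and using Stirling's formula proves the first claim.

*Long columns.* Let $q_l<0$, let $G_l$ be the $l$-th column of $G$, and let $L\ge1$. Tilt the law of $G$ by $\exp(\frac N2(1-1/L)\|G_l\|^2)$. The normalizing constant is at most $L^{N/2}$. The new row covariance is at most $I/N$ with its $l$-th diagonal entry multiplied by $L$. Since $(q_l)_+=0$, this rescaling multiplies the previous bound by $L$. Using $L-1-\log L\ge(L-1)^2/(2L)$, we get
$$
\mathbb E\big[\det H'\,\mathbf 1\{\|G_l\|^2\ge L\}\big]\le n^{O(1)}L\,e^{-N(L-1)^2/(4L)}e^{\inf\Phi}. \tag{13}
$$

*The effect of stability.* Suppose $H\succ0$. Hadamard's inequality for $I-K_-^{1/2}H'^{-1}K_-^{1/2}\succ0$ gives
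$$
\det H\le\det H'\prod_{q_l<0}\big(1-|q_l|(H'^{-1})_{ll}\big)_+ .
$$
The number $1/(H'^{-1})_{ll}$ is the minimum of $\mathbf x^\top H'\mathbf x$ subject to $\mathbf x_l=1$. Restrict $\mathbf x$ to the coordinates $\mathcal I\cup\{l\}$, on which $\mathbf g$ vanishes. This gives
$$
\frac1{(H'^{-1})_{ll}}\le G_l^\top QG_l,\qquad Q=\Big(I+\sum_{j\in\mathcal I}G_jG_j^\top/q_j\Big)^{-1}.
$$
Hence, if $\|Q\|\le\tau$ and $\max_{q_l<0}\|G_l\|^2\le L$, then $\det_+H$ is at most $\det H'$ times the product in (12).

*The norm of $Q$.* Always $\|Q\|\le1$, so suppose $\tau<1$. Then (11) is an equality at $x=\tau$. If $\|Q\|>\tau$, some unit vector $\mathbf p$ satisfies
$$
N\sum_{\mathcal I}\beta_l(\tau)\langle\mathbf p,G_l\rangle^2<N(1-\tau).
$$
For fixed $\mathbf p$, the left side is a sum of independent $\chi^2_1$ variables with weights $\beta'_l\ge0$, where $\sum\beta'_l\ge\sum_{\mathcal I}\beta_l-1$ and $\sum\beta_l'^2\le\sum_{\mathcal I}\beta_l^2$. Such a sum falls below its mean by $2(x\sum\beta_l'^2)^{1/2}$ with probability at most $e^{-x}$ [21, Lemma 1]. Take $x=N/\varepsilon^2$. On the event $\|G\|\le n^2$, whose complement has probability at most $e^{-x}$, a net of $n^{CN}$ unit vectors approximates the left side to within one. So $\mathbb P(\|Q\|>\tau)\le e^{-N/(2\varepsilon^2)}$.

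*Conclusion.* We always have $\det H'\le e^{\Phi(t)}(1+(\|\mathbf g\|^2+\|G\|^2)/t)^N$. By Cauchy–Schwarz, the event $\|Q\|>\tau$ contributes at most $e^{\Phi(t)-cN/\varepsilon^2}$. By (13), so does the event $\max_{q_l<0}\|G_l\|^2>\varepsilon^{-2}$. Split the remaining values of this maximum into $[0,1]$ and intervals of length at most $1/N$. Apply the first claim to $[0,1]$ and (13) to the other intervals. ∎

## B Proofs

### Proof of Proposition 3

At a critical point of $g_{\lambda,r}$ we have $SB=\lambda A$ and $S^\top A=\lambda B$, so $A^\top A=B^\top B$. Hence $A$, $B$ and $W=AB^\top$ have equal rank. For a spurious point this rank is $r$, by (F1) and (F2).

Let $\mathsf w=\operatorname{diag}(w_i)$. Up to a common right rotation, and in singular bases of $W$, we have $A=B=\binom{\mathsf w^{1/2}}0$. The two equations then say exactly (4). Conversely, every $W$ satisfying (4) arises from such a critical pair.

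With $\dot W=\dot AB^\top+A\dot B^\top$, the Hessian of $g_{\lambda,r}$ is
$$
\|\mathcal X\dot W\|^2+\lambda\big(\|\dot A\|_F^2+\|\dot B\|_F^2\big)-2\langle S,\dot A\dot B^\top\rangle .
$$
Take $\dot A=\binom{R\mathsf w^{1/2}}{A_2}$ and $\dot B=\binom{R^\top\mathsf w^{1/2}}{B_2}$, with $R$, $A_2$, $B_2$ arbitrary. The three blocks of $\dot W$ are $R\mathsf w+\mathsf wR$, $A_2\mathsf w^{1/2}$ and $\mathsf w^{1/2}B_2^\top$, so these directions cover $T$. The last two terms of the Hessian equal
$$
\sum_{i<i'\le r}\frac{\lambda(\dot W_{ii'}-\dot W_{i'i})^2}{w_i+w_{i'}}+\sum_{i\le r<j}\frac{\lambda(\dot W_{ij}^2+\dot W_{ji}^2)-2s_j\dot W_{ij}\dot W_{ji}}{w_i}=\langle\dot W,K\dot W\rangle .
$$
These directions are tangent to the manifold $\{A^\top A=B^\top B\}$, on which $g_{\lambda,r}(A,B)=f_\lambda(AB^\top)$. So $H$ is the Hessian of $f_\lambda$ on $\mathcal M_r$, and the other claims follow. ∎

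### Proof of Proposition 4

**Step 1: the Kac–Rice formula.** Append $\xi/\sqrt N$ to $\mathcal X$ as an extra column, and call the resulting Gaussian matrix $\bar{\mathcal X}$. For a given $W$, put
$$
\Delta=(W_0-W,1),\quad \rho=\bar{\mathcal X}\Delta,\quad \bar S=\bar{\mathcal X}^\top\rho=(S,s_0),\quad \nu=\frac{\|\Delta\|}{\sqrt N},\quad t=\frac{\|\rho\|}{\|\Delta\|}.
$$
Let $\Omega=\{\|\bar{\mathcal X}\|\le n^2,\ \|b\|\ge\frac12\}$. At a critical point, $\lambda\|W\|_*=\langle\rho,b-\rho\rangle$, and either $\rho=b$ or $\|S\|\ge\lambda$. So on $\Omega$ all critical points lie in the region where $\|W\|_F$, $\|\bar S\|$, $t^{\pm1}$ and $\nu^{\pm1}$ are $n^{O(1)}$.

The map $\bar{\mathcal X}\mapsto\bar S$ is a submersion where $\rho\ne0$. By Sard's theorem, almost surely all critical points on $\mathcal M_r$ are nondegenerate. The coarea formula then gives the Kac–Rice identity (see [22, Ch. 6]): the expected number of stable points of rank $r$ in the region is
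$$
\int p_W(\bar S)\ \mathbb E[\det{}_+H\mid\bar S]\ \mathrm dW\,\mathrm dS_\perp\,\mathrm ds_0 . \tag{14}
$$
Here $S=\lambda P+S_\perp$, $p_W$ is the density of $\bar S$, and the integral is over the region. For $r=0$ the determinant is one.

Rotate $\rho$ to the first coordinate axis. The first row of $\bar{\mathcal X}$ is then $\bar S/\|\rho\|$, and the other rows are independent Gaussians orthogonal to $\Delta$. So the conditional law of $H$ is that of Lemma A.4, with $\mathbf g=\lambda P/\|\rho\|\in\ker K$.

If $K$ has more than $N$ nonpositive eigenvalues, then $\det_+H=0$. Writing $h=\#\{j>r:s_j\ge\lambda\}$, we may therefore assume
$$
r(r+1)/2+rh\le N. \tag{15}
$$
This proves the first assertion of the proposition.

**Step 2: the density.** The variable $\sqrt N\,t$ has law $\chi_N$. Given $t$, the vector $\bar S-t^2\Delta$ is centered Gaussian on $\Delta^\perp$, with variance $t^2\nu^2$ in each direction. Put $(Z',z_0)=(\bar S/t-\Delta)/\nu$. Its component along $\Delta$ is $\sqrt N(t-1)$. With $\varphi$ the standard Gaussian density, Stirling's formula gives
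$$
p_W(\bar S)\le n^{O(1)}(t\nu)^{-n^2-1}\varphi(Z',z_0)\,e^{-N(t-1-\log t)}. \tag{16}
$$
Also $\|\Delta/\nu\|^2=N$ and $\langle(Z',z_0),\Delta/\nu\rangle=N(t-1)$.

Partition the region into $n^{O(1)}$ cells according to the value of $(t,\nu)$. From now on, $(t,\nu)$ denotes a fixed value in the cell, and $(Z',z_0)$ is defined with this value. If the mesh is a sufficiently small power of $n$, then (16) remains valid and the last two identities hold with error at most one.

**Step 3: change of variables.** For fixed $\mu\ge0$, put
$$
Z=Z'+\mu P,\qquad Y=\frac{W_0}\nu+Z=\frac W\nu+\frac S{t\nu}+\mu P .
$$
The singular values of $Y$, not necessarily in order, are $y_i=w_i/\nu+a$ for $i\le r$ and $y_j=s_j/(t\nu)$ for $j>r$. In singular value coordinates, $\mathrm dW\,\mathrm dS_\perp$ and $\mathrm dY$ have the same angular part. Their radial densities are, respectively,
$$
\prod_{i<i'\le r}|w_i^2-w_{i'}^2|\prod_{i\le r}w_i^{2(n-r)}\prod_{r<j<j'}|s_j^2-s_{j'}^2|\qquad\text{and}\qquad\prod_{i<j}|y_i^2-y_j^2| .
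$$
Inserting the eigenvalues of $K$ gives
$$
(t\nu)^{-n^2-1}\det(K_++tI)\,\mathrm dW\,\mathrm dS_\perp\,\mathrm ds_0=J\,\mathrm dZ\,\mathrm dz_0,
$$
$$
J=\prod_{i<i'\le r}\frac{y_i+y_{i'}-2\mu}{y_i+y_{i'}}\ \prod_{i\le r<j}\frac{y_i-\mu+y_j}{y_i+y_j}\cdot\frac{y_i-\mu-\min(y_j,\alpha)}{|y_i-y_j|}. \tag{17}
$$
On the set where $y_1,\dots,y_r$ are the $r$ largest singular values, the map $(W,\bar S)\mapsto(Z,z_0)$ is injective. There, the two identities of Step 2 become (5).

**Step 4: minimizers.** For a minimizer, all $s_j\le\lambda$, so we restrict (14) to $K\succeq0$. Take $\mu=0$. Then the singular values are in order, $d=0$ and $J=1$. Lemma A.4 bounds the conditional determinant by $n^{O(1)}e^{\Phi(t)}$. Combining (14), (16) and (17) proves part 1.

**Step 5: the main term for stable points.** Let $r\ge r_0$. Apply Lemma A.4, taking for $\mathcal I$ the directions $\mathbf u_i\mathbf v_j^\top\pm\mathbf u_j\mathbf v_i^\top$ with $k<i\le r<j$ and $y_j<\alpha$. By (3) and (15),
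$$
|\mathcal I|\ge rn,\qquad |\mathcal I^c|\le2kn+2r(r+h),\qquad \sum_{\mathcal I}\beta_l(2t)^2\le\mathsf B .
$$
Consider the second term of (12), and let $L$ attain the maximum. Put
$$
\gamma=\Big(1-\frac t{L\tau}\Big)_+,\qquad d=\max_{j>r}(y_j-\alpha)_+ .
$$
Let $\mu$ be $\gamma d$ rounded up to a fine grid of $n^{O(1)}$ points, and split the cell further according to $\mu$.

*Ordering and gain.* For $i\le r<j$ with $y_j>\alpha$, multiply the last fraction in (17) by the matching factor of (12). The result is at most
$$
\frac{\big(y_i-a-(1-\gamma)(y_j-\alpha)\big)_+}{|y_i-y_j|}\le\mathbf 1\{y_i>y_j\},
$$
because $\mu\ge\gamma(y_j-\alpha)$. So only correctly ordered points contribute. All other factors of $J$ are at most one, and those with $y_j<\alpha$ have product at most $\exp(-\mu\sum_{i\le r}F(y_i))$. Also $\varphi(Z',z_0)\le\varphi(Z,z_0)e^{\mu\langle Z,P\rangle}$. Together these give the factor $e^{\mu\Xi}\le2e^{\gamma d\,\Xi}$.

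*Size of $d$.* If $d>0$ and the product in (12) is nonzero, then $td\le L\tau(y_r-a)$. For $l\in\mathcal I$ we have $q_l\le2t\alpha/(y_r-a)$, and hence $\beta_l(\tau)\ge d/(d+2L\alpha)$. On the other hand, (11) and $\beta_l^2\le\beta_l$ give $\sum_{\mathcal I}\beta_l(\tau)\le CN/\varepsilon^2$. Since $|\mathcal I|\ge rn$ and $N\ll rn$, we obtain $d\le\alpha N/(\varepsilon^5rn)$.

*Penalty.* Put $\tau_1=\min(\tau,2t)$ and $\gamma_1=(1-t/\tau_1)_+$. For $0<x\le1$,
$$
\beta_l(x\tau_1)=\frac{x\beta_l(\tau_1)}{1-(1-x)\beta_l(\tau_1)}\le x\beta_l(\tau_1)+\beta_l(\tau_1)^2 .
$$
With (11), this gives
$$
x\tau_1\Phi'(x\tau_1)=\sum_l\beta_l(x\tau_1)-N(1-x\tau_1)\le\Upsilon-(1-x)N .
$$
Integrate over $t/\tau_1\le x\le1-\Upsilon/N$, when this interval is nonempty. We get $\Phi(t)-\inf\Phi\ge(N\gamma_1-\Upsilon)_+^2/(2N)$. Since $\gamma/2\le\gamma_1+(1-1/L)$,
$$
\inf\Phi-cN(1-1/L)^2\le\Phi(t)-\frac{c'}N\Big(\frac{N\gamma}2-\Upsilon\Big)_+^2 .
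$$
Taking $c'$ as the constant in the definition of $\Theta$, these three estimates yield the expectation in part 2.

**Step 6: the remainder.** For the first term of (12) we choose $\mu$ differently. By (15), there are at most $N$ pairs $i\le r<j$ with $y_j>\alpha$. So some $\mu\in\{0,\eta,\dots,N\eta\}$ makes $|y_i-y_j|\ge\eta/2$ for all of them.

Take $\eta=n^{-O(1)}$ small enough that $\varphi(Z',z_0)\le2\varphi(Z,z_0)$. Then $J\le n^{O(N)}$, and the change of variables is at most $\binom nr$-to-one. The total contribution is at most $n^{O(N)}e^{-cN/\varepsilon^2}\le e^{-N}$. ∎

### Proof of Proposition 5

The matrix $E-E_0$ is diagonal in the singular bases of $Y$. Its first $\max(r,k)$ entries have size at most $u\sqrt n$. The others have size $(y_i-2\sqrt n)_+$. By Lemma A.3(2) and (7),
$$
\|E\|_F=m(\nu)+O(u\sqrt{r'n}+D).
$$
Hence $\|E\|_F^2=m(\nu)^2+O(\mathcal E)$ and $|\mu\langle P,E\rangle|\le2u\sqrt{rn}\,\|E\|_F=O(\mathcal E)$. Also $|z_0/\nu|\le D\sqrt{N+1}$.

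Since $\|Z-E\|_F^2=ra^2+\sum_{j>r}y_j^2$,
$$
2\langle Z,E\rangle=\|E\|_F^2+\|Z\|_F^2-\|Z-E\|_F^2=\|E\|_F^2+\Lambda+2\Sigma-4kn+O(knu).
$$
So (5) reads
$$
\nu^{-2}+m(\nu)^2=N+O(\mathcal E),\qquad N(1-t)=\Sigma+\tfrac12\big(m(\nu)^2+\bar\Lambda(\nu)-4kn\big)+O(\mathcal E).
$$
By Lemma A.2 and $kn\ll N$, the first relation gives $\nu^{-2}=\bar\nu^{-2}+O(\mathcal E)$, and we may replace $\nu$ by $\bar\nu$ in the second. Both statements are trivial if $\mathcal E\ge cN$. Together with $t=\lambda/(\alpha\nu)$, this proves (9).

The final claim is immediate if $\bar t\le4$. Suppose $\bar t>4$. Then (9) gives $\Sigma\le N(2-t)+C\mathcal E$, which suffices when $t\ge2$. When $t<2<\bar t/2$, the second relation in (9) forces $\mathcal E+Nu\ge cN$, which also suffices. ∎

### Proof of Proposition 6(1)

Fix $\gamma$ as in the definition of $\Theta$, and let $\Theta_\gamma$ be the corresponding value. It suffices to prove that either $\Theta_\gamma\le-cN$, or both $\Theta_\gamma\ll D^2$ and $1\ll D^2$. Note that
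$$
\Xi\le\langle Z,P\rangle\le\sum_{i=1}^rz_i\le2r\sqrt n+D\sqrt r. \tag{18}
$$

**Step 1: very large deviations.** Suppose $D^2\ge rn$. By Lemma A.3(2), $\alpha\le y_r\le4D/\sqrt r$. The bound on $d$ and (18) give $\Theta_\gamma\lesssim D^2N/(rn)\ll D^2$.

From now on, $D^2<rn$. Let $v\le2$ be as in Lemma A.3, and put $\theta=d/\sqrt n$ and $u=C(v+\theta)$, with $C$ large. By that lemma, the mean of $y_{k+1},\dots,y_r$ is at most $(2+Cv)\sqrt n$, and
$$
(2-u)\sqrt n\le y_{r+1}-d\le\alpha\le a\le y_r\le(2+Cv)\sqrt n\le(2+u)\sqrt n .
$$
In particular, $\theta\lesssim N/(rn)$.

**Step 2: the gain.** We claim that $\Xi\le Cr\sqrt{nu}$. For $u\ge1$ this follows from (18).

For $u<1$, put $y^*=(2+u)\sqrt n$. Since $F$ is convex and decreasing, $\sum_{i\le r}F(y_i)\ge(r-k)F(y^*)$. The kernel $(y^*-z)^{-1}+(y^*+z)^{-1}$ is monotone and at most $2/(u\sqrt n)$ on $[0,2\sqrt n]$. Keeping only the terms with $y_j<(2-u)\sqrt n$ and summing by parts,
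$$
F(y^*)\ge\bar M(y^*)-C\,\frac{nu^{3/2}+D+k}{u\sqrt n}\ge2\sqrt n-C\sqrt{nu}.
$$
Also $\langle Z,P\rangle\le(2+Cv)r\sqrt n$ by Lemma A.3(2), and $k\le r\sqrt u$ by (3). The claim follows, and so
$$
d\,\Xi\le C\,rn\,\theta\sqrt u. \tag{19}
$$

**Step 3: large deviations.** Suppose $D^2\ge\omega^{-1/10}N$. By (3),
$$
\sqrt u\lesssim\Big(\frac N{rn}\Big)^{1/2}+\delta^{1/2}+\Big(\frac{D^2}{rn}\Big)^{1/3}\lesssim\omega^{-1/6}\Big(1+\frac{D^2}N\Big).
$$
So (19) gives $\Theta_\gamma\lesssim\omega^{-1/6}(N+D^2)\ll D^2$. Clearly $1\ll D^2$, here and in Step 1.

**Step 4: the balance equation.** From now on, $D^2<\omega^{-1/10}N$, so $u\ll1$. Apply Prop. 5 with $r'=r$. By (3),
$$
\Sigma\le\bar\Sigma_++\varepsilon^5rnu+CD\sqrt N,\qquad \bar\Sigma_+\le\min\big(2N,\ c_0(1+\varepsilon)^{-5/3}rn\delta\big). \tag{20}
$$
Since $y_r-a\ge(1-\gamma)d-n^{-10}$, we also have
$$
\Sigma\ge\tfrac12\sum_{k<i\le r}(y_i^2-y_r^2)+(1-\gamma)\,rn\theta-1. \tag{21}
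$$
We first deduce that $r^2\ll N$. This is clear if $D\ge\varepsilon^4r$. Otherwise $v\le2\delta$ and Lemma A.3(3) applies. Then (20) and (21) give $rn\delta\lesssim N$, so $r^2=rn\delta^{3/2}\ll N$. Consequently
$$
\Psi:=rnu^{3/2}\lesssim r^2+D^2+N\Big(\frac N{rn}\Big)^{1/2}\ll N,\qquad d\,\Xi\le C\Psi .
$$

Next we bound $\Upsilon$. Put $u_i=u+(y_i/\sqrt n-2)_+$, so that $y_i-a\le u_i\sqrt n$. By Lemma A.3(1), for each $l\ge0$ at most $Cn(2^lu_i)^{3/2}$ indices $j$ have $\alpha-y_j\le2^lu_i\sqrt n$. Summing these counts with weights $C4^{-l}$, and using Lemma A.3(2), gives
$$
\mathsf B\le Cn\sum_{k<i\le r}u_i^{3/2}\le C\Psi .
$$
Likewise $r\,\#\{j:y_j\ge\alpha\}\le C\Psi$. Hence $\Upsilon\lesssim kn+\sqrt{N\Psi}\ll N$.

If $\gamma>\frac12$, it follows that $\Theta_\gamma\le C\Psi-cN\le-c'N$, as required.

**Step 5: the case $\gamma\le\frac12$.** We claim that
$$
\Psi\lesssim D^2\qquad\text{or}\qquad rnu\lesssim D\sqrt N. \tag{22}
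$$
If $D<\varepsilon^4r$, then Lemma A.3(3) and (21) give $\Sigma\ge(c_0-C\varepsilon^2)rn\delta+rn\theta/2-1$. Comparison with (20) yields $\varepsilon\,rnu\le CD\sqrt N$. If $D\ge\varepsilon^4r$, then $rnv^{3/2}\lesssim D^2$, while (20) and (21) give $rnu\le Crnv+CD\sqrt N$. In both cases (22) follows.

Either alternative implies $1\ll D^2$: the first because $\Psi\ge r^2$, the second by (3). Maximizing the quadratic in $\gamma$,
$$
\Theta_\gamma\le C\,\frac{\Upsilon\Psi+\Psi^2}N\lesssim\Psi\Big(\frac{kn}N+\sqrt{\frac\Psi N}\Big)=\frac{(rnu)^2}N\Big(\frac k{r\sqrt u}+u^{1/4}\sqrt{\frac N{rn}}\Big).
$$
Both expressions in parentheses are $\ll1$. Under either alternative in (22), therefore, $\Theta_\gamma\ll D^2$. ∎

### Proof of Proposition 6(2)

Suppose that $D\le\varepsilon^{-3}$. The hypothesis implies $\bar r>r_0$, and (2) gives $\bar r\le\sqrt{2N}$. So (3) applies to $\bar r$ and $\bar\delta=(\bar r/n)^{2/3}$. We have
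$$
\bar\Sigma=c_0\bar rn\bar\delta,\qquad D\sqrt N\ll\bar\Sigma,\qquad \bar t\le1+Ckn/N,\qquad \bar\Sigma+N\bar t\ge N/2 .
$$
Let $r_1=\lfloor(1-\varepsilon)\bar r\rfloor\ge r$. Since $d=0$, Lemma A.3 gives
$$
\alpha\ge y_{r_1+1}\ge(2-C_1\bar\delta)\sqrt n,\qquad \Sigma\le\tfrac12\sum_{k<i\le r_1}(y_i^2-y_{r_1+1}^2)\le(1-\varepsilon)\bar\Sigma, \tag{23}
$$
for an absolute constant $C_1$. Any $y_i$ with $r<i\le k$ lies between $y_{r_1+1}$ and $\alpha$. We derive a contradiction in each of three cases.

*Case 1: $\alpha\le(2+C_1\bar\delta)\sqrt n$.* Apply Prop. 5 with $r'=\bar r$ and $u=C_1\bar\delta$. By (3), $\mathcal E+Nu\ll\bar\Sigma$. So (9) gives $|\Sigma-\bar\Sigma|\ll\bar\Sigma$, which contradicts (23).

In the other two cases $\alpha>2\sqrt n$. Then $r\le r':=k+D$, and $r'n\ll N$.

*Case 2: $\alpha=(2+u)\sqrt n$ with $C_1\bar\delta<u\le1$.* By (9) and (23),
$$
\varepsilon\bar\Sigma+N\bar t\,u/3\le Cr'nu+CD\sqrt N .
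$$
The left side is at least $\varepsilon\bar\Sigma/2+\varepsilon Nu/4$, while the right side is $\ll\bar\Sigma+Nu$.

*Case 3: $\alpha>3\sqrt n$.* Since $\nu^{-2}\le N+1$, we have $t=\lambda/(\alpha\nu)\le\frac34$. The matrix $E$ has rank at most $2r'$ and Frobenius norm at most $\sqrt{N+1}$. So (5) gives
$$
N/4\le\langle Z,E\rangle+|z_0|/\nu+1\le C(\sqrt{r'n}+D)\sqrt N\ll N .
$$
∎

### Proof of Theorem 1 and Corollary 2

By Prop. 4(2), Prop. 6(1) and (8), the probability that $\Omega$ holds and some stable point has rank at least $(1+\varepsilon)\bar r+r_0$ is at most $ne^{-N}+n^{O(1)}e^{-1/\varepsilon^2}$.

By Prop. 4(1), Prop. 6(2) and (8), the probability that $\Omega$ holds and some minimizer has rank below $(1-\varepsilon)\bar r-r_0$ is at most $n^{O(1)}e^{-1/\varepsilon^3}$.

Since $1/\varepsilon\ge\log n$, these probabilities sum to less than $1/(2n)$ for large $n$. Prop. 3 now gives both parts of the theorem. The bound on $r_{\rm stop}$ follows from (F1) and $\bar r\le(r_*+r_0)/(1-\varepsilon)$.

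For the corollary, take $\varepsilon=1/\log n$, and let $\hat r=(N(1-\lambda/\lambda_0)/c_0)^{3/5}n^{-1/5}$. For $C$ large, (2) gives $\bar r=(1+O(\varepsilon))\hat r$. Since $k\le N/n\le n$, we have $r_0\le2\omega N^{3/4}n^{-1/2}$. Hence
$$
r_0/\hat r=O\big(\omega\,(N/n^2)^{3/20}\log n\big)\le\varepsilon .
$$
In particular $r_0\le n$, so Theorem 1 applies and gives the claim. ∎
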